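# Granularity at sublinear cost: high-accuracy cross-validation of SVM on tall data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $t$ of folds sets the granularity of cross-validation (CV). For the support vector machine (SVM), each extra fold ordinarily costs one more training. We show that this price can be reduced polynomially, even for the hinge loss, worst-case data and high accuracy. We consider $n$ points with explicit $d$-dimensional features, where $n$ is at least a sufficiently large power of $d$, and we count real arithmetic operations up to logarithmic factors. For any fixed $\gamma>0$, a randomized algorithm based on fast matrix multiplication computes all $t$ fold classifiers at the cost of $t^{1/2+\gamma}$ trainings, provided that $d$ is at least a sufficiently large power of $t$. For every $t\le d$ it costs $t^{(\omega-1)/2+\gamma}$ trainings, where $\omega$ is the matrix multiplication exponent. The accuracy and the regularization parameter enter only through logarithms. Conversely, a polynomial saving in $t$, with $t\le d\le n$ polynomially related, yields subcubic triangle detection.

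*Keywords:* Cross-validation; Support vector machine; Granularity selection; Path following; Matrix multiplication

## 1. Introduction

In $t$-fold cross-validation (CV), a model is fitted $t$ times, and each fit is tested on the fold that it did not see. Liu and Liao [14] regard the folds as information granules, and the choice of $t$ as a problem of granularity selection. Coarse granules can bias the estimate [25], while fine ones require many fits. A basic question is therefore whether $t$ folds must cost $t$ trainings.

For the support vector machine (SVM), two kinds of shortcuts are known. The first approximates the fold classifiers from the full fit, by influence functions or a Newton step [10,14,17,23]. These formulas do not see the points that cross the kink of the hinge loss. Liu and Liao state a bound for arbitrary data after Huber smoothing, but Remark 2 below gives a counterexample. The second kind solves the fold problems accurately, using decremental updates or shared factorizations [3,22,24]. These methods can be fast in practice, but we know of no worst-case bound for them that beats separate runs of the best solver. On tall data that solver is hard to beat: interior point methods handle linear programs [2] and empirical risk minimization [15] in little more time than it takes to read the input.

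In this paper we beat separate training by a polynomial factor. Suppose that the features are given explicitly in dimension $d$, and that $n\ge d^k$, where $k$ is a constant depending on a chosen $\gamma>0$. Up to logarithmic factors, one training then takes $nd$ real operations. We compute all $t$ hinge-loss classifiers, to any inverse polynomial accuracy, with

$$nd\,t^{1/2+\gamma}\ \text{ operations if } t^k\le d,\qquad nd\,t^{(\omega-1)/2+\gamma}\ \text{ operations if } t\le d .$$

No assumption is made on the distribution, the partition, the number of support vectors or the conditioning of the data. The algorithm is randomized and uses fast matrix multiplication. We also show that any polynomial saving of this kind gives a subcubic algorithm for triangle detection.

It is not enough to run $t$ solvers side by side and merge their matrix–vector products. Gradient methods for the hinge loss need a number of iterations polynomial in the inverse accuracy. Even the linear programming method of Lee and Sidford [12] sweeps the data about $\sqrt d$ times, so merging its products gains nothing for $t\le\sqrt d$. Our algorithm makes about $\sqrt t$ shared sweeps, and between two sweeps each fold advances in sublinear time.

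Several ingredients come from earlier work. Lazy updates on a dyadic schedule are from [7,13], and the detection of moving rows by sketches is from [2]. The treatment of exceptional rows by uniform sampling follows ideas in [5,6,8]. Our contributions are a sampled path-following step that needs neither dual feasibility nor a maintained Hessian, and the sharing of the remaining work among the folds.

Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 gives its cost as a function of the granularity. Section 5 gives the reduction from triangle detection, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Preliminaries and notations

Let $S=\{(\mathbf x_j,y_j)\}_{j=1}^n$ be any data set with $y_j\in\{-1,+1\}$. We assume that $K(\mathbf x,\mathbf x')=\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle$ with $K(\mathbf x,\mathbf x)\le1$, and that the vectors $\Phi(\mathbf x_j)\in\mathbb R^d$ are given. Put $a_j=y_j\Phi(\mathbf x_j)$.

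A *task* consists of a nonempty set $U\subseteq\{1,\dots,n\}$ and a number $\lambda>0$. Its solution $w^*$ minimizes

$$F(w)=\sum_{j\in U}\max(0,1-a_j^\top w)+\rho\|w\|^2,\qquad \rho=\lambda|U|. \tag{1}$$

For folds $S_1,\dots,S_t$, let $w_i^*$ solve the task that omits $S_i$. The numbers $a_j^\top w_i^*$ with $j\in S_i$ are the *held-out margins*, and $t\text{-CV}$ is the fraction of them that are negative. If every $w_i^*$ is known within distance $\epsilon$, then $O(nd)$ further operations give every held-out margin within $\epsilon$. This yields $t\text{-CV}$ exactly, unless some held-out margin lies in $[-\epsilon,\epsilon]$.

We treat any $T$ tasks on the same data, with $\epsilon\le1/2$ and all values of $\lambda$ in $[1/\Lambda,\Lambda]$. Set $R=1+\Lambda$ and $L=\ln(nTR/\epsilon)$. The symbol $\tilde O$ hides a fixed power of $L$. "With high probability" (w.h.p.) means with probability at least $1-e^{-CL}$, where $C$ can be made as large as needed by adjusting the constants of the algorithm.

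Real arithmetic, comparisons, elementary functions, and drawing a uniform index or a Gaussian number have unit cost. Let $M(a,b,c)$ bound the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, with $\max(ab,bc,ac)\le M(a,b,c)\le 2abc$. We use two published results.

**Fact 1** (Lotti and Romani [16]). For every $\gamma>0$ there is an integer $k$ such that a matrix product with dimensions $m,m,m^k$, in any order, costs $O(m^{k+1+\gamma})$.

**Fact 2** (Vaidya [20]). Suppose that a convex subset of the ball of radius $R$ in $\mathbb R^d$ contains a ball of radius $r\le R/2$ and has a separation oracle. Then a cutting plane method queries a point of the set within $O(d\log(dR/r))$ oracle calls and $O(d^4\log(dR/r))$ other operations.

## 3. Cross-validation of SVM with a logarithmic smoothing

We first smooth the hinge loss so that few points move far in a short time. We then show how to advance one task, and how to share work among tasks.

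### 3.1. The smoothed loss

In place of the Huber loss we use a one-sided form of Fair's loss [9],

$$\varphi(u)=\max(0,u)-\tfrac12\ln(1+|u|).$$

It is convex and twice continuously differentiable. For a fixed task and $\theta>0$, let

$$u_j(w,\theta)=\theta(1-a_j^\top w),\qquad G_\theta(w)=\sum_{j\in U}\varphi(u_j(w,\theta))+\theta\rho\|w\|^2, \tag{2}$$

and let $w_\theta$ minimize $G_\theta$. We measure movement on the logarithmic scale $\tau(u)=\operatorname{sign}(u)\ln(1+|u|)$, with the metric

$$D(u,u')=\Big(\sum_{j\in U}\min\{1,|\tau(u_j)-\tau(u'_j)|\}^2\Big)^{1/2}.$$

**Theorem 1.** *For every task and all $\theta,\theta'>0$, we have $\|w_\theta\|\le R-1$ and:*

1. $D\big(u(w_\theta,\theta),u(w_{\theta'},\theta')\big)\le\sqrt n\,|\ln(\theta/\theta')|$.
2. $D\big(u(w,\theta),u(w_\theta,\theta)\big)^2\le30\,\big(G_\theta(w)-G_\theta(w_\theta)\big)$ *for all $w$.*
3. *If $\|w\|\le R$, $G_\theta(w)-G_\theta(w_\theta)\le n$ and $\theta\ge4n^2R^3/\epsilon^4$, then $\|w-w^*\|\le\epsilon$.*

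### 3.2. A sampled step

Assume that $n\ge d^{11}$. We may also assume that $n$ exceeds an absolute constant, since otherwise a cutting plane method solves each task in time $\tilde O(1)$. All tasks follow the schedule

$$E=\sqrt{nd},\qquad \theta_k=\frac{\exp(k\sqrt{E/n})}{30nR},\qquad w_0=0 .$$

They stop when $\theta_k\ge4n^2R^3/\epsilon^4$, which happens after $k_{\max}=O(L\sqrt{n/E})$ steps.

Write $u^k=u(w_k,\theta_k)$. Each task stores a reference vector $\bar u^k$ and maintains two invariants:

$$\|w_k\|\le R,\qquad G_{\theta_k}(w_k)-G_{\theta_k}(w_{\theta_k})\le E/30, \tag{3}$$

$$|\tau(\bar u^k_j)-\tau(u^k_j)|\le1\qquad(j\in U). \tag{4}$$

By Theorem 1 and the triangle inequality, (3) implies

$$D(u^k,u^{k'})\le3(k-k')\sqrt E\qquad(k'<k). \tag{5}$$

Consider the step from $k$ to $k+1$, and put $\theta=\theta_{k+1}$. Define

$$b_j=(1,a_j),\quad \sigma_j=\frac1{1+|\bar u_j^k|},\quad c_j=\sigma_jb_j,\quad v=\sum_{j\in U}\varphi'(\bar u^k_j)\,b_j .$$

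The vector $h(w)=(\theta-\theta_k,\ \theta_kw_k-\theta w)$ satisfies $b_j^\top h(w)=u_j(w,\theta)-u_j^k$. Hence $G_\theta$ differs by a constant from

$$\Delta(w)=\theta\rho\|w\|^2+v^\top h(w)+\sum_{j=1}^n\psi_j(w), \tag{6}$$

where

$$\psi_j(w)=\varphi(u_j(w,\theta))-\varphi(u_j^k)-\varphi'(\bar u_j^k)\,b_j^\top h(w)$$

is convex. For $j\notin U$ we set $\sigma_j=0$ and $\psi_j=0$.

A *trial* has four parts, with sufficiently large constants $C_1,C_2$.

1. Draw $n_1=\lfloor n/(512E)\rfloor$ independent uniform indices $j$. Summing over the draws, set
$$Q=(3\theta R)^{-2}I+\sum c_jc_j^\top,\qquad \mathcal V=\{w:\|w\|\le R,\ h(w)^\top Qh(w)\le4\}.$$
2. Draw $\lceil C_1L\rceil$ vectors $q$ from $N(0,Q^{-1})$. Let $H$ be the set of $j$ with $|c_j^\top q|\ge1/32$ for at least one of them.
3. Draw $n_2=\lceil C_2dL^2E\rceil$ fresh uniform indices. Form $\hat\Delta$ by replacing the last sum in (6) with
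$$\sum_{j\in H}\psi_j(w)+\frac n{n_2}\sum_{\text{draws }j\notin H}\psi_j(w).$$
4. Run the method of Fact 2 for $O(dL)$ queries. Cut with a violated constraint outside $\mathcal V$, and with the gradient of $\hat\Delta$ inside $\mathcal V$. Return the queried point of $\mathcal V$ with the least value of $\hat\Delta$, if there is one.

We run $\lceil C_1L\rceil$ trials and let $w_{k+1}$ be the returned point with the least reported value.

### 3.3. Sharing the work among the folds

It remains to find $H$ and to maintain (4) without reading all rows at every step. We use a standard variant of CountSketch [4,19].

**Lemma 1.** *For each integer $\kappa\ge1$ there is a random matrix $\Pi_\kappa$ with $n$ columns, $\tilde O(\kappa)$ rows and $\tilde O(1)$ nonzero entries per column, with the following property. Fix $x\in\mathbb R^n$ with $\sum_j\min(1,x_j^2)\le\kappa$. From $\Pi_\kappa x$ one computes, in time $\tilde O(\kappa)$, a list that w.h.p. contains every $j$ with $|x_j|\ge1$.*

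We draw these matrices once, for all powers of two up to a sufficiently large $\kappa=\tilde O(n/m)$. Here $m\le d$ is a parameter. Each task stores $v$ and the products $\Pi_\kappa\mathbf C$, where $\mathbf C$ has rows $c_j^\top$. Changing one reference value then costs $\tilde O(d)$.

A *search* for $h$ applies Lemma 1 to $x=\mathbf Ch$ and checks the listed rows directly. It costs $\tilde O(\kappa d)$. The set $H$ is found by searches for the vectors $32q$.

Define

$$s=\frac{Tmd}{M(T,m,d)}\in[1/2,m],\qquad \xi=\frac1{\lceil\log_2n\rceil},$$

and let $p$ be the largest integer with $4^pE\le n/s$. Once $w_k$ is known, the references are updated as follows.

* **If $2^p$ divides $k$,** all tasks set $\bar u^k=u^k$ and rebuild their stored products together.
* **Otherwise,** let $2^\ell$ be the largest power of two dividing $k$, and let $k'=k-2^\ell$. Each task undoes its reference updates back to the state at time $k'$. It finds
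$$J_k=\{j\in U:|\tau(u_j^k)-\tau(u_j^{k'})|\ge\xi\}$$
and resets $\bar u_j$ to $u_j^k$ for $j\in J_k$. If $4^\ell E\le n/m$, it finds $J_k$ by a search. If not, $u^k$ and $u^{k'}$ are computed for all tasks by two matrix products.

## 4. Granularity selection

The main result bounds the total cost.

**Theorem 2.** *Let $n\ge d^{11}$ and let $1\le m\le d$ be an integer. For any data as in Section 2 and any $T$ tasks, with probability at least $1-1/n$, the algorithm returns every solution within distance $\epsilon$ using*

$$\tilde O\left(\frac{Tnd}{\sqrt s}+\sqrt m\;M(n,d,T)\right) \tag{7}$$

*operations, where $s=Tmd/M(T,m,d)$.*

For $T=m=1$ this is $\tilde O(nd)$, the size of the input up to logarithms. We take this as the cost of one training. The first term of (7) says that a saving of a factor $s$ in matrix multiplication becomes a saving of $\sqrt s$ in CV.

**Corollary 1.** *For every $\gamma>0$ there is $k\ge11$ such that the following holds for $n\ge d^k$ and $m=\min(T,d)$. The $T$ tasks can be solved as in Theorem 2 with*

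$$\tilde O\big(Tnd\,m^{-(3-\omega)/2+\gamma}\big)$$

*operations. If also $\max(T,d)\ge m^k$, then $\tilde O(Tnd\,m^{-1/2+\gamma})$ operations suffice.*

Table 1 lists the consequences for $T=t$.

**Table 1.** Cost of $t$-fold CV in trainings, up to logarithmic factors, for $n\ge d^k$.

| Number of folds | Separate training | Corollary 1 |
|---|---|---|
| $t\le d^{1/k}$ | $t$ | $t^{1/2+\gamma}$ |
| $t\le d$ | $t$ | $t^{(\omega-1)/2+\gamma}$ |
| $d^k\le t\le n$, including leave-one-out | $t$ | $t/d^{1/2-\gamma}$ |

The second row gives $t^{0.69}$ with $\omega<2.372$ [1]. It gives $t^{5/8+\gamma}$ with the bound $\omega\le9/4$ of the preprint [18].

The tasks need not have the same $\lambda$, so model selection over $g$ values of $\lambda$ is the case $T=tg$. Suppose that the budget is $b$ trainings. Separate training allows $t=b/g$ folds. As long as $tg\le d^{1/k}$, Corollary 1 allows

$$t\approx b^{2/(1+2\gamma)}/g,$$

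up to logarithmic factors. Thus the affordable number of fits is nearly squared, and the choice of $t$ places no restriction on the accuracy.

**Remark 1.** Suppose that we count words moved to and from a fast memory of $\Theta(d^2)$ words [11], and that $T\le d$. Schoolbook multiplication then has $M(T,T,d)=O(Td)$ and $M(n,d,T)=O(nd)$. The proof of Theorem 2 uses $M$ only as the price of these products. So for $n\ge d^{11}$ and every $t\le d$, CV moves $\tilde O(nd\sqrt t)$ words, without fast matrix multiplication.

## 5. The need for fast matrix multiplication

The next result applies already to the single number $t\text{-CV}$, at a fixed value of $\lambda$.

**Theorem 3.** *Let $t\ge2$, and let $p_1,\dots,p_N,q_1,\dots,q_t\in\mathbb Z^{d-2}$ have norms at most $B$, where $B\ge1$. In $O((N+t)d)$ operations one can construct $n=\Theta(N+t)$ labeled points in the unit ball of $\mathbb R^d$, split into $t$ equal folds, with the following property. For the linear kernel and $\lambda=1/32$,*

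$$n\cdot t\text{-CV}=t+\#\{i:\ q_i^\top p_j>0\text{ for some }j\},$$

*and every held-out margin has absolute value at least $n^{-1}(100B)^{-4}$.*

**Corollary 2.** *Fix $k\ge1$ and $a,c\in(0,1]$. Suppose that, for $n\ge d^k$ and $t=\Theta(d^a)$, an algorithm computes $t\text{-CV}$ in $\tilde O(nd\,t^{1-c})$ operations whenever the given partition has no held-out margin in $[-\epsilon,\epsilon]$. Then calls to this algorithm and elementary operations detect a triangle in a graph with $N$ vertices in time $N^{3-ac/k}\operatorname{polylog}N$.*

Subcubic triangle detection in turn gives subcubic Boolean matrix multiplication [21]. So a worst-case polynomial saving from warm starts, screening or influence functions would itself be a fast Boolean matrix multiplication algorithm.

**Remark 2.** Theorem 2 of [14] bounds the error of the order-$r$ approximation with Huber parameter $\delta$ by $\delta/2+1/(\lambda(r+1)(t-1))$. Its proof treats the 0–1 loss as Lipschitz, and the statement is false. Appendix D gives 16 points for which the error is $1/16$ for every $r\ge1$ and all small $\delta$.

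## 6. Conclusion

On tall data with explicit features, high-accuracy CV of the hinge-loss SVM is polynomially cheaper than training the folds separately. When $d$ is a large power of $t$, it costs about $\sqrt t$ trainings. The result is asymptotic and stated in real arithmetic, and we make no claim about practical speed. We have not shown that the exponent $1/2$ is optimal. The case of kernel matrices of full rank remains open.

## Appendix

We use throughout the identities

$$\varphi'(u)=\frac12+\frac{u}{2(1+|u|)}\in(0,1),\qquad \tau'(u)=\frac1{1+|u|}=e^{-|\tau(u)|},\qquad \varphi''=\tfrac12(\tau')^2 . \tag{8}$$

### Appendix A: Proof of Theorem 1

With $u_j=u_j(w_\theta,\theta)$, the optimality condition is

$$2\rho w_\theta=\sum_{j\in U}\varphi'(u_j)a_j.$$

Hence $\|w_\theta\|\le1/(2\lambda)\le R-1$.

*Part 1.* By the implicit function theorem, $w_\theta$ is continuously differentiable. Let a dot denote the derivative in $\ln\theta$. Then

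$$\dot u_j=u_j-\theta a_j^\top\dot w,\qquad 2\rho\dot w=\sum_j\varphi''(u_j)\dot u_ja_j .$$

Taking the inner product of the second equation with $\theta\dot w$ gives

$$0\le2\rho\theta\|\dot w\|^2=\sum_j\varphi''(u_j)\,\dot u_j(u_j-\dot u_j).$$

By (8) and the Cauchy–Schwarz inequality,

$$\sum_j(\tau'(u_j)\dot u_j)^2\le\sum_j(\tau'(u_j)u_j)^2\le n.$$

So the curve $(\tau(u_j))_j$ has Euclidean speed at most $\sqrt n$, which proves part 1.

*Part 2.* Put $u_j=u_j(w,\theta)$ and $v_j=u_j(w_\theta,\theta)$. Since $\nabla G_\theta(w_\theta)=0$, Taylor's formula gives

$$G_\theta(w)-G_\theta(w_\theta)\ge\sum_j\int_{v_j}^{u_j}(u_j-x)\varphi''(x)\,dx .$$

Fix $j$ and let $z=\min\{1,|\tau(u_j)-\tau(v_j)|\}$. Choose $v'$ between $v_j$ and $u_j$ with $|\tau(v')-\tau(v_j)|=z$. Let $A$ be the maximum of $1+|x|$ between $v_j$ and $v'$. On this interval $1+|x|\ge A/e$, so $|v'-v_j|\ge zA/e$. Also $\varphi''\ge1/(2A^2)$ there. The $j$th integral is therefore at least $z^2/(4e^2)\ge z^2/30$.

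*Part 3.* We have $G_\theta\le\theta F$ everywhere. For $\|w\|\le R$,

$$\theta F(w)-G_\theta(w)\le\tfrac n2\ln(1+2\theta R)\le n\sqrt{\theta R}.$$

By strong convexity,

$$\lambda\|w-w^*\|^2\le F(w)-F(w^*)\le \frac n\theta+n\sqrt{\frac R\theta}\le2n\sqrt{\frac R\theta}\le\frac{\epsilon^2}R\le\lambda\epsilon^2 .\qquad\square$$

### Appendix B: The sketch and the sampled step

**Proof of Lemma 1.** Label the indices by strings of $b=\lceil\log_2n\rceil$ bits. Independently give each index a random sign and one of $20\kappa b$ buckets. For each bucket, bit position and bit value, record the signed sum of the $x_j$ in that bucket whose label has that value in that position. Decode one label per bucket by choosing, at each position, the bit value whose sum is larger in absolute value.

Fix $j$ with $|x_j|\ge1$. At most $\kappa$ entries have absolute value at least 1, so another such entry shares the bucket of $j$ with probability at most $1/20$. The smaller entries contribute second moment at most $1/(20b)$ to each of the $2b$ sums of that bucket. By Chebyshev's inequality, all these contributions are below $1/2$ in absolute value except with probability $8/20$. Thus $j$ is decoded with probability at least $1/2$. Stack $O(L)$ independent copies and take a union bound over $j$. $\square$

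We need one comparison. Suppose that $|\tau(\bar u)-\tau(u)|\le1$. For any $u'$, put $x=|u'-u|/(1+|\bar u|)$ and $z=|\tau(u')-\tau(u)|$. Then

$$e^{-2}\min(1,z)\le\min(1,x)\le e^2\min(1,z). \tag{9}$$

Indeed, by (8), $(1+|\bar u|)\tau'$ lies in $[e^{-2},e^2]$ at all points within $\tau$-distance 1 of $u$. This proves (9) for $z\le1$, and it gives $x\ge e^{-2}$ for $z>1$. Note that $e^2<8$.

**Lemma 2.** *Assume (3) and (4) at time $k$, and suppose that the sets $H$ are found correctly. Then w.h.p. the following statements hold.*

* *Invariant (3) holds at time $k+1$.*
* *Every vector $q$ of the step satisfies $\sum_j\min\{1,(32c_j^\top q)^2\}=O(dL^2E)$.*
* *The step takes $\tilde O(d^3E)$ operations, apart from finding the sets $H$.*

**Proof.** Consider one trial, and put $\beta_j=c_j^\top Q^{-1}c_j$.

*(a) The region often contains the optimum.* By (3) and Theorem 1, $D(u^k,u(w_\theta,\theta))\le2\sqrt E$. With $h^*=h(w_\theta)$, (4) and (9) give

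$$\sum_j\min\{1,(c_j^\top h^*)^2\}\le256E .$$

The same sum over the $n_1$ draws has mean at most $1/2$. With probability at least $1/2$ it is less than 1, and then no term is truncated. Call such a trial *good*.

Since $\|h^*\|\le3\theta R$, a good trial has $h^{*\top}Qh^*\le2$. Its region $\mathcal V$ therefore contains a ball of radius $e^{-O(L)}$ around $w_\theta$.

*(b) Few rows are exceptional.* Let $Q_i$ be the matrix $Q$ after $i$ draws, let $c$ be the $i$th drawn row, and set $X_i=\min(1,c^\top Q_{i-1}^{-1}c)$. Since $\det Q_i=(1+c^\top Q_{i-1}^{-1}c)\det Q_{i-1}$,

$$\sum_iX_i\le2\ln\frac{\det Q}{\det Q_0}=O(dL).$$

Let $\mu_i$ be the mean of $X_i$ given the earlier draws. As $X_i\in[0,1]$, the conditional mean of $e^{-X_i}$ is at most $e^{-\mu_i/2}$. Hence

$$\mathbb E\exp\sum_i(\mu_i/2-X_i)\le1,$$

and Markov's inequality gives $\sum_i\mu_i=O(dL)$ w.h.p. Since $Q_{i-1}\preceq Q$, each $\mu_i$ is at least $\frac1n\sum_j\min(1,\beta_j)$. Thus w.h.p.

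$$\sum_j\min(1,\beta_j)=O(dLE). \tag{10}$$

Given $Q$, the variable $c_j^\top q$ has law $N(0,\beta_j)$. So w.h.p. $(c_j^\top q)^2\le O(L)\beta_j$ for all $j$ and all drawn $q$. With (10), this proves the second statement of the lemma and gives $|H|=\tilde O(dE)$.

If $\beta_j>1/256$, each $q$ puts $j$ into $H$ with probability more than $1/2$. So w.h.p. $\beta_j\le1/256$ for all $j\notin H$.

*(c) The sampled objective is accurate.* Let $w\in\mathcal V$ and $j\in U\setminus H$. Then $|c_j^\top h(w)|\le2\sqrt{\beta_j}\le1/8$. By (9) and (4), every point $x$ between $u_j^k$ and $u_j(w,\theta)$ is within $\tau$-distance 2 of $\bar u_j^k$.

By (8), the derivative of $\varphi'$ with respect to $\tau$ is $e^{-|\tau|}/2$. Therefore $|\varphi'(x)-\varphi'(\bar u_j^k)|\le e^2\sigma_j$, and

$$|\psi_j(w)|\le8|c_j^\top h(w)|\le16\sqrt{\beta_j}\le1 .$$

By (10), $\sum_{j\notin H}\psi_j(w)^2=O(dLE)$. For fixed $w\in\mathcal V$, Bernstein's inequality for the $n_2$ fresh draws gives

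$$\Pr\big(|\hat\Delta(w)-\Delta(w)|>E/200\big)\le2\exp\Big(-\Omega\Big(\frac{n_2E}{ndL}\Big)\Big)\le2e^{-\Omega(C_2dL)} .$$

The function $\hat\Delta-\Delta$ is $2\theta n$-Lipschitz, and $\mathcal V$ has a net of mesh $1/(400\theta n)$ with $e^{O(dL)}$ points. For large $C_2$, a union bound gives w.h.p.

$$\sup_{w\in\mathcal V}|\hat\Delta(w)-\Delta(w)|\le E/100. \tag{11}$$

This holds whether or not the trial is good.

*(d) Conclusion.* W.h.p. all trials satisfy (11) and at least one is good. In a good trial, the convex set

$$\{w\in\mathcal V:\hat\Delta(w)\le\hat\Delta(w_\theta)+E/100\}$$

contains a ball of radius $e^{-O(L)}$. This follows from (a), because $\hat\Delta$ is $e^{O(L)}$-Lipschitz on $\|w\|\le R$. Until a point of this set is queried, all our cuts are valid for it. By Fact 2, such a point is queried.

Apply (11) to this trial and to the winning trial. We obtain $\Delta(w_{k+1})\le\Delta(w_\theta)+3E/100$, which implies (3).

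Forming and factoring $Q$ costs $O(n_1d^2+d^3)$. Each of the $O(dL)$ queries involves $\tilde O(dE)$ rows and costs $\tilde O(d^2E)$. Since $n_1\le E$ and $d\le E$, the total is $\tilde O(d^3E)$. $\square$

### Appendix C: Proofs of Theorem 2 and Corollary 1

**Correctness.** Consider first an ideal run in which $H$ and $J_k$ are found by reading all rows. Invariant (3) holds at $k=0$, since $\varphi$ is 1-Lipschitz and the initial gap is at most $\theta_0nR=1/30$.

Since $E\le n/m\le n/s\le2n$, we have $0\le p\le\lceil\log_2n\rceil$. The binary expansion of $k'\bmod2^p$ has one nonzero digit fewer than that of $k\bmod 2^p$. By induction, $|\tau(\bar u_j^k)-\tau(u_j^k)|$ is at most $\xi$ times the number of nonzero digits of $k\bmod2^p$. This proves (4). Lemma 2 now gives (3) at all times, and part 3 of Theorem 1 gives the final accuracy.

We next check the searches. Those for $H$ need $\kappa=\tilde O(dE)$ by Lemma 2, and $dE\le n/m$. For $J_k$, the stored products are in the state of time $k'$, and we search for

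$$h=\frac8\xi\,(\theta_k-\theta_{k'},\ \theta_{k'}w_{k'}-\theta_kw_k).$$

By (9), every $j\in J_k$ has $|c_j^\top h|\ge1$. By (5) and (9),

$$\sum_j\min\{1,(c_j^\top h)^2\}=O(4^\ell E/\xi^2),\qquad |J_k|\le9\cdot4^\ell E/\xi^2 . \tag{12}$$

So a suitable sketch is available whenever $4^\ell E\le n/m$.

The ideal run is independent of the matrices $\Pi_\kappa$, so Lemma 1 applies to each of its search vectors. The actual algorithm checks every listed row against the definition of $H$ or $J_k$. It therefore coincides with the ideal run when all these searches succeed. There are $e^{O(L)}$ events in total, and a union bound gives success probability at least $1-1/n$.

**Cost.** There are four contributions.

*Sampled steps.* Including the searches for $H$, these cost each task

$$\tilde O(k_{\max}d^3E)=\tilde O(n^{3/4}d^{13/4}).$$

This is $\tilde O(nd/\sqrt s)$, because $n\ge d^{11}$ and $s\le d$.

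*Private updates.* Keep the reference updates on a stack. The state at time $k-1$ arises from the state at time $k'$ by the last $\ell$ batches on the stack, and each batch is undone at most once. By (12), a step of level $\ell<p$ costs $\tilde O(4^\ell Ed)$ for searching, updating and later undoing. There are at most $k_{\max}/2^\ell$ such steps. The total per task is

$$\tilde O(k_{\max}2^pEd)=\tilde O(nd/\sqrt s).$$

*Shared sweeps.* The vectors $u^k$ of all tasks are obtained at cost $O(M(n,d,T))$. This is done at rebuilds and at steps with $4^\ell E>n/m$. There are $O(1+k_{\max}/2^p)=\tilde O(\sqrt s)$ rebuilds and $\tilde O(\sqrt m)$ such steps. The total is $\tilde O(\sqrt m\,M(n,d,T))$.

*Rebuilds.* Together the sketches have $\tilde O(n/m)$ rows and $\tilde O(n)$ nonzero entries. Split the nonzero entries of each row into chunks of at most $m$. This gives $\tilde O(n/m)$ chunks.

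Consider a chunk with entries $\pi_j$. Its contributions to all tasks form one matrix product. The left factor is the $T\times m$ matrix of the numbers $\pi_j\sigma_j$, and the right factor is the $m\times(d+1)$ matrix with rows $b_j^\top$. The vectors $v$ are obtained in the same way from $\lceil n/m\rceil$ further chunks. Hence one rebuild costs

$$\tilde O\big((n/m)M(T,m,d)\big)=\tilde O(Tnd/s),$$

and all rebuilds cost $\tilde O(Tnd/\sqrt s)$. The four contributions add up to (7). $\square$

**Proof of Corollary 1.** Take $k\ge11$ at least as large as in Fact 1. Cutting a product into blocks as in that fact gives $M(n,d,T)=O(Tnd\,m^{\gamma-1})$. So the second term of (7) is $\tilde O(Tnd\,m^{\gamma-1/2})$.

Square blocks give $M(T,m,d)=O(Td\,m^{\omega-2+\gamma})$, so $s=\Omega(m^{3-\omega-\gamma})$. Since $\omega\ge2$, this proves the first bound.

If $\max(T,d)\ge m^k$, Fact 1 gives $M(T,m,d)=O(Td\,m^\gamma)$. Then $s=\Omega(m^{1-\gamma})$, which proves the second bound. $\square$

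### Appendix D: Proofs for Section 5

**Proof of Theorem 3.** Add two coordinates, with unit vectors $e_0,e_1$. Put

$$l=\lceil2N/t\rceil+3,\quad \eta=\frac1{100B},\quad c=\frac{8}{l(t-1)}\le2,\quad \zeta=\frac{c\eta^4}4,\quad \bar q=\frac{1}{t-1}\sum_iq_i .$$

It suffices to specify the vectors $a_j$, since the labels can be chosen freely. Fold $i$ has $2l$ points:

* $l$ *anchors*. One is $e_0/4+\eta(\bar q-q_i)$, and the others are $e_0/4$.
* $l-3$ *constraints* of the form $e_0/2+\eta(e_1-p)$. Each $p_j$ is used as $p$ in two different folds, and unused places have $p=0$.
* Three *probes* $\pi,\pi,-2\pi$, where $\pi=\zeta e_0-\eta e_1$.

All these vectors have norm at most 1.

Remove fold $i$, so that $|U|=16/c$ and $\rho=1/(2c)$. In (1), replace the hinge loss of each anchor and probe by $1-a^\top w$. The probes sum to zero, and $\sum_{i'\ne i}(\bar q-q_{i'})=q_i$. Up to a constant, the modified objective is

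$$\frac{\|w-\hat w\|^2}{2c}+\sum_{\text{constraints}}\max(0,1-a^\top w),\qquad \hat w=2e_0+c\eta q_i .$$

Let $\tilde w$ be its minimizer. At $\hat w$, a constraint has margin $1-c\eta^2q_i^\top p$. Comparing objective values gives

$$\|\tilde w-\hat w\|^2\le2c|U|\,c\eta^2B^2\le64\eta^2B^2,$$

so $\|\tilde w-2e_0\|\le0.1$.

At $\tilde w$, every anchor has margin in $[0.4,0.6]$, every probe has margin below 1, and every constraint has margin at least $0.9$. The modified objective thus agrees with $F$ near $\tilde w$, so $\tilde w=w_i^*$. Only probes can be misclassified.

Suppose that $q_i^\top p_j\le0$ for all $j$. Then $\tilde w=\hat w$. The held-out probes have margins $2\zeta,2\zeta,-4\zeta$, which gives one error.

Otherwise $q_i^\top p_j\ge1$ for some $j$, and a copy of that constraint lies in the training set. By optimality,

$$\tilde w=\hat w+c\sum_a\alpha_aa,$$

where the sum runs over the training constraints and $\alpha_a\in[0,1]$. Let $A=\sum_a\alpha_a$. The constraint in question either has $\alpha_a=1$ or has margin at least 1 at $\tilde w$. In the latter case $cA\ge\|\tilde w-\hat w\|\ge c\eta^2$. In both cases $A\ge\eta^2$.

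Hence $e_1^\top\tilde w=c\eta A\ge c\eta^3$, and $\pi^\top\tilde w\le3\zeta-c\eta^4=-\zeta$. This gives two errors. In either case, all held-out margins have absolute value at least $\zeta\ge\eta^4/n$. $\square$

**Proof of Corollary 2.** Let $d'=\lfloor N^{1/k}/4\rfloor$ and $t=\lceil(d')^a\rceil$. Split one copy of the vertex set into blocks $I$ of size $t$, and another into blocks $V$ of size $d'$, padding with isolated vertices.

Fix a pair $(I,V)$. For $i\in I$, let $q_i$ be the adjacency vector of $i$ in $V$, followed by the $i$th unit vector of $\mathbb R^I$. For each vertex $j$, let $p_j$ be its adjacency vector in $V$, followed by the vector in $\mathbb R^I$ that is $0$ at neighbours of $j$ and $-d'$ elsewhere.

Then $q_i^\top p_j>0$ exactly when $i$ and $j$ are adjacent and have a common neighbour in $V$. By Theorem 3, one call with $d=d'+t+2$ and $\epsilon=N^{-O(1)}$ decides whether such a pair exists. There are $O(N^2/(td'))$ calls, each of cost $\tilde O(Nd't^{1-c})$. The total is $\tilde O(N^3/t^c)$. $\square$

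**The example of Remark 2.** In the construction above take $t=2$, $N=1$, $p_1=1$, $q_1=1$, $q_2=-2$ and $B=2$. Then $n=16$ and $t\text{-CV}=3/16$.

At $w=2e_0+\eta\bar q$, both constraints have margin $1+\eta^2$, and all other margins are below $0.6$. For $\delta<\eta^2$, this point satisfies the optimality condition of the Huber SVM on the full data. No margin lies in the quadratic part of the loss.

Hence the influence functions of [14] of order two and higher vanish, and the first-order expansion for fold $i$ equals $\hat w$. It reports one error per fold. So the approximate CV error is $2/16$ for every $r\ge1$, while the claimed bound tends to zero as $\delta\to0$ and $r\to\infty$. $\square$
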